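# Minimax Tests of Functional Restrictions when an Infinite Dimensional Nuisance Parameter May Lie on the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether the risk minimizer over a ball of a reproducing kernel Hilbert space (RKHS) satisfies a functional restriction, such as additivity or the absence of a covariate. No true model is assumed, and the minimizer may lie on the boundary of the ball. We find the minimax rate of testing for smooth convex losses, unknown covariate distributions and weakly dependent data. If the eigenvalues of the kernel decay as $v^{-2\eta}$, the smallest detectable cost of a restriction is of order $n^{-4\eta/(4\eta+1)}$. The rate $n^{-2/3}$ is attained for every bounded kernel, although the worst case learning rate is only $n^{-1/2}$. The lower bound already holds for a restriction on one coefficient. If the tested covariate has a smooth projection on the nuisance space, the minimax rate for its coefficient is $n^{-4\eta/(8\eta+1)}$. We also find the mixing exponent at which dependence starts to matter, and show that the gain over learning is lost under a LASSO type constraint.

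## 1 Introduction

Imagine that you forecast a count $Y$ from covariates $X=(X^{(1)},\dots,X^{(K)})$ using the Poisson loss $e^{\mu(X)}-Y\mu(X)$. You take $\mu$ to be additive and confine it to a ball of radius $B$ in an RKHS. You would like to know whether anything is lost by making the first component linear, or by dropping it. You have no reason to believe the model, so the question concerns $\mu_0$, the best function in the ball.

Sancetta (2016) formulates this problem and proposes a score test in which the nuisance components are projected out. Its validity requires $\mu_0$ to be interior. However, $\mu_0$ is interior only if the risk has an unconstrained minimizer in the RKHS with norm below $B$. Without a true model there is little reason to expect this. His Section 4.2 points out that the boundary case is nonstandard even in finite dimensions. We ask how well the restriction can be tested when nothing is assumed about the position of $\mu_0$.

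Table 1 gives the answer. The cost of a restriction is the increase in minimal risk that it causes. For the last three rows, we construct tests whose errors vanish uniformly at any larger order of separation. We also show that no test beats guessing at any smaller order.

*Table 1. Minimax rates.*

| | Eigenvalues $v^{-2\eta}$ | All bounded kernels |
|---|---|---|
| Excess risk of an estimator (known) | $n^{-2\eta/(2\eta+1)}$ | $n^{-1/2}$ |
| Detectable cost of a restriction | $n^{-4\eta/(4\eta+1)}$ | $n^{-2/3}$ |
| Detectable coefficient | $n^{-2\eta/(4\eta+1)}$ | $n^{-1/3}$ |
| Detectable coefficient, smooth projection | $n^{-4\eta/(8\eta+1)}$ | $n^{-2/5}$ |

Hence, two nested kernel models can be compared polynomially more accurately than they can be learned. This needs no smoothness of the design or of the regression function, and no orthogonality between the models. On the other hand, testing one coefficient can be as hard as testing the whole function.

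### 1.1 Relation to the Literature

In regular finite dimensional problems, a boundary changes the limit law but preserves the root-$n$ rate (Geyer, 1994, Andrews, 2001). Table 1 shows that in infinite dimensions the rate changes too.

Orthogonalized kernel tests are studied by Sancetta (2016, 2022) and Escanciano (2026). They use scores that are orthogonal to the nuisance directions, which fails when the constraint binds. Differences of minimal risks are also used as measures of variable importance. Williamson et al. (2023) and Hudson (2023) deal with their degeneracy under the null, given rate conditions on nuisance estimators.

The exponent $4\eta/(4\eta+1)$ is that of signal detection (Ingster and Suslina, 2003). It is attained in correctly specified models by Fan et al. (2001), Fan and Jiang (2005), Shang and Cheng (2013) and Lundborg et al. (2024), and in two sample problems by Hagrass et al. (2024). The closest results to ours are those of Carpentier (2015) and Gutzeit (2019). They show that membership of a Sobolev type ball can be tested at the detection rate in Gaussian white noise, where both hypotheses are diagonal in a known basis. Here the two kernels need not commute, the design is unknown, the loss is not quadratic, and both models may be wrong. The detection rate is not available for every convex null (Blanchard et al., 2018). We are not aware of an earlier result giving the last row of Table 1.

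Kong and Valiant (2018) show that the best linear risk can be estimated before a good predictor can be learned. Koltchinskii and Li (2023) estimate smooth functionals by sample splitting and Taylor expansion. Our functional is generally not twice differentiable where the constraint starts to bind.

Several of our tools are borrowed. These are the removal of diagonal terms from a quadratic statistic (Bickel and Ritov, 1988), generalized jackknife weights (Schucany et al., 1971), expansion in a penalized norm (Shang and Cheng, 2013), covariance bounds by coupling (Doukhan, 1994, Viennet, 1997), and the barrier idea of interior point methods. There are two new steps. One is an expansion that remains valid for very small penalties, without conditions on the eigenfunctions. The other is the estimation of the Lagrange multiplier.

### 1.2 Outline

Section 2 defines the problem and the test. Section 3 states the upper and lower bounds. Section 4 discusses the conditions and other constraints. Proofs are in the Appendix.

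## 2 The Inference Problem

The variable $Z=(Y,X)$ takes values in a Polish space and has law $P$. We write $Pf$ for expectation, $P_n$ for the empirical measure and $|\cdot|_p$ for the $L_p(P)$ norm. The RKHS $\mathcal H$ has kernel $C$ and feature map $\Phi(x)=C(\cdot,x)$. Its centered ball of radius $B$ is $\mathcal H(B)$. For a loss $L(z,t)$, put $\ell_\mu(z)=L(z,\mu(x))$, and let $\partial^k\ell_\mu$ be the $k$th derivative in $t$ at $t=\mu(x)$.

### 2.1 The Testing Problem

Let $C=C_{\mathcal R_0}+C_{\mathcal R_1}$ be a sum of two kernels. Let $\mathcal R_0(B)$ be the ball of radius $B$ in the RKHS $\mathcal R_0$ of the first. It is contained in $\mathcal H(B)$, and equals $\mathcal R_0\cap\mathcal H(B)$ when $\mathcal R_0\cap\mathcal R_1=\{0\}$. Define
$$V=\min_{\mu\in\mathcal H(B)}P\ell_\mu,\qquad V_0=\min_{\mu\in\mathcal R_0(B)}P\ell_\mu,\qquad \Delta=V_0-V,$$
with minimizers $\mu_0$ and $\mu_{00}$. Under our conditions these are unique in $L_2$. The null hypothesis is $\mu_0\in\mathcal R_0(B)$, or equivalently $\Delta=0$. Exclusion of a covariate, linearity of a component and additivity are examples.

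### 2.2 Motivation

There is a multiplier $\rho_0\ge0$, equal to zero if $\mu_0$ is interior, such that
$$P\partial\ell_{\mu_0}h=-\rho_0\langle\mu_0,h\rangle_{\mathcal H},\qquad h\in\mathcal H.\tag{1}$$
Let $h$ be orthogonal to $\mathcal R_0$ in $\mathcal H$. Suppose that $\Pi_0h\in\mathcal R_0$ minimizes $P\partial^2\ell_{\mu_0}(h-\nu)^2$ over $\nu\in\mathcal R_0$. Under the null, the projected score has mean
$$P\partial\ell_{\mu_0}(h-\Pi_0h)=\rho_0\langle\mu_0,\Pi_0h\rangle_{\mathcal H}.$$
On the boundary this need not vanish, so the multiplier has to be accounted for.

For $\rho>0$, let $\mu_\rho$ minimize $F_\rho(\mu)=P\ell_\mu+\frac\rho2|\mu|_{\mathcal H}^2$ over $\mathcal H$. A positive multiplier solves $|\mu_\rho|^2_{\mathcal H}=B^2$. The usual constrained estimator solves the sample version of this equation, in which noise uses up part of the radius. We replace the squared norm by the inner product of two independent estimators.

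### 2.3 Implementation

Let $\eta\ge1/2$ and $M$ be as in Section 3.1. Choose any $\kappa_n\to\infty$ such that $\rho_n\to0$, where
$$r_n=n^{-\frac{4\eta}{4\eta+1}},\qquad s_n=n^{-\frac{4\eta}{8\eta+1}},\qquad \rho_n=\kappa_nr_n,\qquad \pi(\rho)=B^2\Big(\frac{\rho_n}{\rho}\Big)^{1+\frac1{4\eta}}.$$

Cut the sample into consecutive blocks of length $b=\lceil nr_n/\ln^2n\rceil$, and deal the blocks cyclically into twelve folds. After discarding fewer than $12b$ observations, each fold has $N$ blocks and $m=Nb$ observations. From now on $P_n$ refers to the retained observations. For each fold, with empirical measure $P_m$, proceed as follows.

1. Let $\hat\mu^{(1)}_\rho,\dots,\hat\mu^{(5)}_\rho$ minimize the sample versions of $F_\rho$ on the five other folds of the same parity.

2. Run a bisection on $[0,\bar\rho]$, where $\bar\rho=4M/B$. At a midpoint $\rho$, keep the upper half if
$$\langle\hat\mu^{(4)}_\rho,\hat\mu^{(5)}_\rho\rangle_{\mathcal H}+\pi(\rho)>B^2,$$
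and the lower half otherwise. Let $\hat\rho$ be the larger of $\rho_n$ and the limit point.

3. Put $\nu_i=\hat\mu^{(i)}_{\hat\rho}$ for $i=1,2,3$. For a function $f$ on $\mathcal H$, define
$$\mathcal Af=\frac92f\Big(\frac{\nu_1+\nu_2+\nu_3}3\Big)-\frac43\sum_{i<j}f\Big(\frac{\nu_i+\nu_j}2\Big)+\frac16\sum_if(\nu_i).\tag{2}$$
Compute $\mathcal Af$ for $f(\mu)=P_m\ell_\mu+\frac{\hat\rho}2(|\mu|^2_{\mathcal H}-B^2)$.

Let $\hat V$ be the average of the twelve results. Obtain $\hat V_0$ in the same way from $C_{\mathcal R_0}$. The test rejects when
$$\hat\Delta:=\hat V_0-\hat V>B^2\rho_n.\tag{3}$$
Only ordinary penalized kernel fits are required. No projection or long run covariance is estimated.

## 3 Asymptotic Analysis

### 3.1 Conditions

Fix $B>0$, $M\ge1$, $\eta\ge1/2$, $p>4$ and $\beta$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on these. The kernels, the loss and the law of the data may change with $n$, so all convergence statements are uniform. For a law $Q$ of $X$, define
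$$T_Q=Q(\Phi\otimes\Phi),\qquad d_Q(\rho)=\operatorname{tr}T_Q(T_Q+\rho)^{-1}.$$

**Condition 1.** The space $\mathcal H$ is separable, $C$ is measurable and $C(x,x)\le M$. Moreover, $d_Q(\rho)\le M\rho^{-1/(2\eta)}$ for every $Q$ and $\rho>0$.

For $\eta=1/2$, the last inequality follows from $C(x,x)\le M$.

**Condition 2.** The loss is four times continuously differentiable in $t$, with $M^{-1}\le\partial^2L\le M$ and $|\partial^3L|,|\partial^4L|\le M$. Moreover, $\mathbb E|L(Z,0)|<\infty$ and $\mathbb E[|\partial L(Z,0)|^p\mid X]\le M$.

**Condition 3.** The sequence $(Z_i)$ is stationary, with beta mixing coefficients $\beta(j)\le M(1+j)^{-\beta}$, where $\beta>4\eta p/(p-4)$.

Section 4.1 shows that the square, logistic and Poisson losses are covered. The scores may be serially correlated and need not have conditional mean zero.

### 3.2 Testing Functional Restrictions

The basic result is that $\hat V$ recovers the sample loss of the unknown function $\mu_0$.

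**Theorem 1.** *Under Conditions 1–3,*
$$-\tfrac12B^2\rho_n+o_p(\rho_n)\le\hat V-P_n\ell_{\mu_0}\le o_p(\rho_n).$$

By comparison, the risk of any estimator exceeds $V$ by order $n^{-2\eta/(2\eta+1)}$ in the worst case (Caponnetto and De Vito, 2007). Taking $\eta=1/2$ and $\rho_n=n^{-3/5}$ in Theorem 1 gives
$$\sqrt n(\hat V-V)=\sqrt n(P_n-P)\ell_{\mu_0}+o_p(1),$$
uniformly over all kernels bounded by $M$. Under the null, this leading term cancels in $\hat\Delta$.

**Theorem 2.** *Under Conditions 1–3,*
$$|\hat\Delta-\Delta|\le\tfrac12B^2\rho_n+o_p(\rho_n+\Delta).$$
*The rejection probability of (3) tends to zero uniformly over $\Delta=0$, and to one uniformly over $\Delta\ge2B^2\kappa_nr_n$.*

### 3.3 Linear Functionals

In any one of the twelve rounds, put $\hat\mu=\hat\mu^{(1)}_{\hat\rho}$ and $\tilde\mu=\hat\mu^{(1)}_{\max\{\hat\rho,s_n\}}$.

**Theorem 3.** *Suppose Conditions 1–3 hold.*

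1. *For nonrandom $h$ with $|h|_2\le1$, we have $Ph(\hat\mu-\mu_0)=o_p(\kappa_n\sqrt{r_n})$.*
2. *We have $\sup_{h\in\mathcal H(1)}|P\partial^2\ell_{\mu_0}(\tilde\mu-\mu_0)h|=o_p(\kappa_ns_n)$.*

Point 2 concerns the functionals that Sancetta (2016, Theorem 2) studies at the root-$n$ scale when $\mu_0$ is interior.

Now consider $\mu(x)=\theta(\mu)x^{(1)}+f(x^{(2)})$, where $x^{(1)}$ is real and $x^{(2)}$ collects the other covariates. Suppose that
$$C(s,t)=s^{(1)}t^{(1)}+C_{\mathcal R_0}(s^{(2)},t^{(2)}),\qquad \inf_{f\in\mathcal R_0}|x^{(1)}-f|_2\ge M^{-1}.\tag{4}$$
The null is then $\theta(\mu_0)=0$. We say that the *projection is smooth* if $\Pi_0x^{(1)}$ exists and lies in $\mathcal R_0(M)$.

**Corollary 1.** *Under Conditions 1–3 and (4), $\theta(\hat\mu)-\theta(\mu_0)=o_p(\kappa_n\sqrt{r_n})$. If the projection is smooth, $\theta(\tilde\mu)-\theta(\mu_0)=o_p(\kappa_ns_n)$.*

Thresholding these estimators at $\kappa_n\sqrt{r_n}$ and $\kappa_ns_n$ gives uniformly consistent tests against coefficients twice as large.

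### 3.4 Optimality

None of these rates can be improved. The size of a test is its largest rejection probability over the null laws under consideration.

**Theorem 4.** *Consider (4), i.i.d. data and the loss $(y-t)^2/2$. Let $C_{\mathcal R_0}(s,t)=\sum_v\lambda_v^2\varphi_v(s)\varphi_v(t)$, where $\lambda_v\asymp v^{-\eta}$, $\eta>1/2$, and the $\varphi_v$ are uniformly bounded and orthonormal under some law. For $M$ large enough, the following hold within Conditions 1–3.*

1. *If $\delta_n=o(\sqrt{r_n})$, there are alternatives with $|\theta(\mu_0)|\ge\delta_n$ and $\Delta\ge\delta_n^2/4$ at which the power of every test exceeds its size by at most $o(1)$.*
2. *If $\delta_n=o(s_n)$, the same is true for a single known covariate distribution under which the projection is smooth.*

*The alternatives are correctly specified Gaussian regressions with $\mu_0$ in the interior of $\mathcal H(B)$. For $\eta=1/2$, both points hold along a sequence of uniformly bounded kernels.*

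Thus a test that keeps its level on the whole null cannot have root-$n$ power uniformly, even against interior alternatives. The null laws in the proof have $\mu_0$ on the boundary. The theorem therefore measures the price of dropping the interior assumption.

## 4 Discussion

### 4.1 Remarks on Conditions

Suppose $C(s,t)=\sum_v\lambda_v^2\varphi_v(s)\varphi_v(t)$ with uniformly bounded $\varphi_v$ and $\lambda_v\lesssim v^{-\eta}$, $\eta>1/2$. Sancetta (2016) assumes this with $\eta>1$. The eigenvalues of $T_Q$ beyond the $k$th then sum to $O(k^{1-2\eta})$, so $d_Q(\rho)\lesssim k+k^{1-2\eta}/\rho$. Condition 1 follows on taking $k\asymp\rho^{-1/(2\eta)}$ for $\rho\le1$, and using $d_Q(\rho)\lesssim1/\rho$ otherwise. Finite sums of such kernels have the same form.

The nonzero spectrum of $T_Q$ is that of the integral operator of $C$ on $L_2(Q)$. Hence $d_Q$ is monotone in the kernel, and $C_{\mathcal R_0}$ inherits Condition 1.

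The derivative bounds in Condition 2 are only needed for $|t|\le\sqrt MB+1$. Let $\chi$ be a smooth map into this interval, with bounded derivatives, that equals the identity for $|t|\le\sqrt MB$. Replace $\partial^2L(z,t)$ by $\partial^2L(z,\chi(t))$ and integrate twice, keeping the value and slope at zero. This leaves $\ell_\mu$ unchanged on $\mathcal H(B)$, and the procedure is run with the modified loss. The logistic and Poisson losses are covered in this way.

Our derivative, moment and mixing requirements are stronger than those of Sancetta (2016). The threshold $4\eta$ in Condition 3 cannot be lowered.

**Theorem 5.** *Let $\beta>0$ and $\delta_n=o(n^{-\beta/(\beta+1)})$. There are null and alternative processes with a rank one kernel, square loss, bounded $Y$ and $\beta(j)\lesssim(1+j)^{-\beta}$, such that $\Delta\ge\delta_n$ under the alternative and the total variation distance between the sample laws tends to zero.*

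Condition 1 continues to hold when $\eta$ is lowered towards $1/2$. Hence, for bounded scores and $\beta>2$, Theorems 2, 4 and 5 show that the minimax separation in $\Delta$ is
$$n^{-\nu/(\nu+1)+o(1)},\qquad \nu=\min\{4\eta,\beta\}.$$

### 4.2 Alternative Constraints

Sancetta (2016) also considers the set $\mathcal L^K(B)$ of additive functions with $\sum_k|f^{(k)}|_{\mathcal H}\le B$. For linear components this is the LASSO ball. With covariates bounded by one and sub-Gaussian $Y$, the sample square loss converges uniformly on it at rate $\sqrt{(\ln K)/n}$. The difference of the sample minima estimates $\Delta$ at the same rate. Uniformly in $K$, no polynomial improvement is possible.

**Theorem 6.** *Let $K\asymp\sqrt n$ be suitably chosen. Consider i.i.d. Gaussian regression with covariates in $\{-1,1\}^K$, linear components and square loss. The null is that dropping $X^{(K)}$ from $\mathcal L^K(1)$ has cost $\Delta=0$. For some $c>0$, the size of every test plus its largest type II error over $\Delta\ge cn^{-1/2}/\ln^2n$ is at least $1-o(1)$.*

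The dimension free rate $n^{-2/3}$ therefore relies on the Hilbert norm.

### 4.3 Further Remarks

The results concern rates. The test (3) is asymptotically conservative, and we have not optimized the use of the folds or studied finite sample behaviour. The procedure needs a valid $\eta$, though $\eta=1/2$ is always allowed. We do not treat nonsmooth losses, or degrees of smoothness of the projection between the two cases in Corollary 1.

## Appendix: Proofs

Throughout, $n$ is large. Each round uses alternate blocks only. Their joint law is within $(n/b)\beta(b)$ in total variation of the law of independent blocks (Yu, 1994). This tends to zero because $\beta>4\eta$. In proving Theorems 1–3, we may therefore treat the blocks within a round as i.i.d. For nonrandom $f$ and $\mu,\mu'\in\mathcal H(4B)$, we then have
$$\mathbb E[(P_m-P)f]^2\le\frac{Pf^2}N\lesssim\frac{r_n}{\ln^2n}Pf^2,\qquad P(\ell_\mu-\ell_{\mu'})^2\lesssim|\mu-\mu'|_2^2.\tag{A.1}$$

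We use two standard results.

*Coupling* (Berbee, 1979). If two groups of observations are separated by lag $j$, either can be replaced by a copy that is independent of the other group and differs from the original with probability at most $\beta(j)$. We set $\beta(0)=1$.

*Bernstein's inequality* (Tropp, 2015, Chapter 7, Minsker, 2017). Let $\Xi_k$ be independent, centered, self-adjoint Hilbert–Schmidt operators. Suppose $\|\Xi_k\|\le u$, $\|\sum\mathbb E\Xi_k^2\|\le u$ and $\operatorname{tr}\sum\mathbb E\Xi_k^2\le ud$, with $d\ge1$. Then $\Pr(\|\sum\Xi_k\|>1/2)\le c_1de^{-c_2/u}$ for absolute constants $c_1,c_2>0$.

### A.1 Moment Bounds for a Block

Call $\rho$ *admissible* if $r_n\le\rho\le\bar\rho$ and $|\mu_\rho|_{\mathcal H}\le4B$. Fix such a $\rho$, and put
$$D=\rho^{-1/(4\eta)},\qquad \epsilon=\epsilon(\rho)=D/n.$$
Then
$$D^2\lesssim1/\rho,\qquad \epsilon\le r_n\le\rho,\qquad b\le m\rho.\tag{A.2}$$

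Write $T=T_P$. Equip $\mathcal H$ with the inner product $\langle f,f'\rangle=Pff'+\rho\langle f,f'\rangle_{\mathcal H}$ and its norm $\|\cdot\|$. In Sections A.1 and A.2, tensor products and Hilbert–Schmidt (HS) norms refer to this inner product. Evaluation at $x$ is represented by $\phi(x)=(T+\rho)^{-1}\Phi(x)$, and
$$q(x):=\|\phi(x)\|^2\le M/\rho,\qquad P(\phi\otimes\phi)\preceq I.$$

Abbreviate $\ell'=\partial\ell_{\mu_\rho}$ and $\ell''=\partial^2\ell_{\mu_\rho}$. We have $|\ell'|\lesssim U:=1+|\partial L(Z,0)|$. The Hessian $J$ of $F_\rho$ at $\mu_\rho$ satisfies $M^{-1}I\preceq J\preceq MI$. For one block, define
$$S=\sum_{i=1}^b(\ell'_i\phi_i-P\ell'\phi),\qquad W=\sum_{i=1}^b(\ell''_i\phi_i\otimes\phi_i-P\ell''\phi\otimes\phi),\qquad \Sigma=\mathbb ES\otimes S.$$

**Lemma 1.** *For admissible $\rho$,*
$$\|\Sigma\|_{HS}\lesssim bD,\qquad \|\mathbb EW^2\|_{HS}\lesssim\frac{bD}\rho,\qquad \|\mathbb EWJ^{-1}S\|\lesssim\frac{bD}{\sqrt\rho},$$
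$$\mathbb E\|S\|^4+\rho^2\,\mathbb E\|W\|_{HS}^4\lesssim\frac{b^2D^2}\rho.$$

**Proof.** Let $\Omega$ be an event of probability $u>0$ on a space carrying $Z\sim P$, and let $Q$ be the law of $X$ given $\Omega$. Since $uT_Q\preceq T$,
$$\mathbb E1_\Omega q=\operatorname{tr}uT_Q(T+\rho)^{-1}\le d_Q(\rho/u)\le MD^2u^{1/(2\eta)}.$$
Condition 2 gives $\mathbb EU^pq\lesssim D^2$. Put $\alpha=\beta(1-4/p)/(4\eta)>1$. By Hölder's inequality,
$$\mathbb E1_\Omega U^4q\lesssim\omega_j:=D^2(1+j)^{-2\alpha}\quad\text{whenever }\Pr(\Omega)\le\beta(j).\tag{A.3}$$
Note that $\sum_j\sqrt{\omega_j}\lesssim D$.

If random vectors $v,v'$ satisfy $\mathbb Ev\otimes v\preceq cI$, then Cauchy–Schwarz applied to each coordinate of $v'$ gives
$$\|\mathbb Ev\otimes v'\|_{HS}^2\le c\,\mathbb E\|v'\|^2.\tag{A.4}$$
By Condition 2, this applies to $v=\ell'\phi$ and to $v=\ell''\phi$.

Fix indices $i,k$, let $j=|i-k|$, and couple $Z_k$ with a copy $Z_k^*$ independent of $Z_i$. Write $\delta f=f(Z_k)-f(Z_k^*)$. The $(i,k)$ terms of $\Sigma$, $\mathbb EW^2$ and $\mathbb EWJ^{-1}S$ are
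$$\mathbb E\,\ell_i'\phi_i\otimes\delta(\ell'\phi),\qquad \mathbb E\,\ell_i''\phi_i\otimes[\delta(\ell''\phi\otimes\phi)\phi_i],\qquad \mathbb E\,\ell_i''\phi_i\langle\phi_i,J^{-1}\delta(\ell'\phi)\rangle.$$
The differences vanish outside an event of probability at most $\beta(j)$. By (A.3), (A.4) and $q\le M/\rho$, the three norms are of order at most $\sqrt{\omega_j}$, $\sqrt{\omega_j}/\rho$ and $\sqrt{\omega_j/\rho}$. Summation proves the first three bounds.

For the last bound, let $f$ be $\ell'\phi$ or $\sqrt\rho\,\ell''\phi\otimes\phi$, the latter with the HS norm. In both cases $\|f\|^2\lesssim U^2q$. Put $\zeta=f-Pf$. Since $2\alpha\le\beta$, (A.3) implies
$$\mathbb E1_\Omega\|\zeta\|^2\lesssim\omega_j,\qquad \mathbb E1_\Omega\|\zeta\|^4\lesssim\omega_j/\rho\qquad\text{if }\Pr(\Omega)\le\beta(j).$$

Expand $\mathbb E\|\sum_i\zeta_i\|^4$. Order the indices of a term as $i_1\le\dots\le i_4$, and let $j$ be the largest consecutive gap. There are $O(b(1+j)^2)$ terms with a given $j$. Coupling across this gap changes each by $O(\omega_j/\rho)$. The total change is $O(b^2D^2/\rho)$.

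After coupling, a term vanishes unless the gap is the middle one. In that case it is bounded by the product of the nuclear norms of $\mathbb E\zeta_{i_1}\otimes\zeta_{i_2}$ and $\mathbb E\zeta_{i_3}\otimes\zeta_{i_4}$. Another coupling bounds these norms by multiples of $\omega_{i_2-i_1}$ and $\omega_{i_4-i_3}$. The remaining terms therefore sum to $O(b^2D^4)$, which is $O(b^2D^2/\rho)$ by (A.2). ∎

### A.2 The Penalized Estimator

For a given fold, let $\hat\mu_\rho$ be its penalized estimator, and let $\mathcal E$ be the event
$$P_mf^2+r_n|f|_{\mathcal H}^2\ge\tfrac12(Pf^2+r_n|f|_{\mathcal H}^2)\quad\text{for all }f\in\mathcal H.$$
On $\mathcal E$, the same inequality holds with any $\rho\ge r_n$ in place of $r_n$.

**Lemma 2.** *We have $\Pr(\mathcal E)\to1$. For admissible $\rho$, the error $e=(\hat\mu_\rho-\mu_\rho)1_{\mathcal E}$ satisfies*
$$\|\mathbb Ee\otimes e\|_{HS}\lesssim\epsilon,\qquad \mathbb E|e|_4^2\lesssim\sqrt\epsilon.$$

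**Proof.** First define $\phi$ with $\rho=r_n$. Then $(P_m-P)\phi\otimes\phi$ is a sum of $N$ independent operators. Bernstein's inequality applies with $u=M/(Nr_n)\lesssim1/\ln^2n$ and $d=M/r_n$. Hence $\Pr(\mathcal E)\to1$.

Now fix an admissible $\rho$. Let $S_k,W_k$ be the block sums, and put
$$\xi=-\frac1mJ^{-1}\sum_kS_k,\qquad R=\hat\mu_\rho-\mu_\rho-\xi.$$
By Taylor's theorem, the derivative of the sample objective at $\mu_\rho+\xi$ in direction $f$ is
$$\Big\langle\frac1m\sum_kW_k\xi,f\Big\rangle+P_m(c\,\xi^2f),\qquad |c|\le M/2.$$
The objective is $M^{-1}$-strongly convex for the norm $(P_mf^2+\rho|f|^2_{\mathcal H})^{1/2}$. Taking $f=R$ shows that, on $\mathcal E$,
$$\|R\|^2\lesssim\Big\|\frac1{m^2}\sum_{k,l}W_kJ^{-1}S_l\Big\|^2+P_m\xi^4.\tag{A.5}$$
Let $\Lambda=D^2/(m^2\rho)$, so that $\Lambda\lesssim\epsilon$ by (A.2). We show that both terms in (A.5) have expectation $O(\Lambda)$.

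Two off-diagonal summands are orthogonal unless they have the same pair of indices. By Lemma 1, the off-diagonal part contributes at most
$$\frac{2N^2}{m^4}\operatorname{tr}\big(\mathbb EW^2\,J^{-1}\Sigma J^{-1}\big)\lesssim\Lambda.$$
The diagonal part contributes at most
$$\frac{N^2}{m^4}\|\mathbb EWJ^{-1}S\|^2+\frac N{m^4}\mathbb E\|WJ^{-1}S\|^2\lesssim\Lambda\Big(1+\frac b{m\rho}\Big)\lesssim\Lambda.$$

Put $\psi=J^{-1}\phi$. For fixed $x$, independence of the blocks gives
$$\mathbb E\xi(x)^4\le\frac{3N^2}{m^4}\langle\psi(x),\Sigma\psi(x)\rangle^2+\frac N{m^4}\mathbb E\langle S,\psi(x)\rangle^4.$$
Since $\|\psi\|^2\lesssim1/\rho$ and $P(\psi\otimes\psi)\preceq M^2I$,
$$P\langle\psi,\Sigma\psi\rangle^2\lesssim\|\Sigma\|_{HS}^2/\rho,\qquad P\langle S,\psi\rangle^4\lesssim\|S\|^4/\rho.$$
Lemma 1 now yields $\mathbb EP\xi^4\lesssim\Lambda$. At a sample point, the other blocks obey the same bound by independence. The block containing the point contributes at most a multiple of
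$$m^{-4}\rho^{-2}\mathbb E\|S\|^4\lesssim\Lambda\,(b/(m\rho))^2.$$
Thus $\mathbb EP_m\xi^4\lesssim\Lambda$, and $\mathbb E1_{\mathcal E}\|R\|^2\lesssim\epsilon$.

Finally, $\mathbb Ee\otimes e\preceq2\mathbb E\xi\otimes\xi+2\mathbb E1_{\mathcal E}R\otimes R$, and both operators on the right have HS norm $O(\epsilon)$. The bound for $|e|_4^2$ follows from $\mathbb EP\xi^4\lesssim\epsilon$, $|R|_4^2\lesssim\|R\|^2/\sqrt\rho$ and $\epsilon\le\rho$. ∎

Let $e,e'$ come from different folds of a round. For a nonrandom vector $v$ and operator $O$, Lemma 2 implies
$$\mathbb E\langle v,e\rangle^2\lesssim\epsilon\|v\|^2,\qquad \mathbb E\langle e,Oe'\rangle^2\lesssim\epsilon^2\|O\|^2.\tag{A.6}$$

### A.3 The Regularization Path and the Multiplier

Define
$$g(\rho)=|\mu_\rho|_{\mathcal H}^2,\qquad a(\rho)=\langle\mu_\rho,(T+\rho)^{-1}\mu_\rho\rangle_{\mathcal H},\qquad G(\rho)=F_\rho(\mu_\rho)-\tfrac12\rho B^2.$$

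**Lemma 3.** *For $0<\rho<\rho'$,*
$$g(\rho')\le g(\rho)\le(\rho'/\rho)^2g(\rho'),\qquad a(\rho')\lesssim a(\rho)\lesssim(\rho'/\rho)^3a(\rho'),$$
$$(\rho'-\rho)a(\rho')\lesssim g(\rho)-g(\rho')\lesssim(\rho'-\rho)a(\rho).$$
*If $g(\rho_*)\le B^2$, then for every $\rho>0$,*
$$\frac{|\mu_\rho-\mu_0|_2^2}{2M}\le V-G(\rho)\le\frac{\rho_*}2\big(B^2-g(\rho_*)\big)+\frac{\rho-\rho_*}2\big(B^2-g(\rho)\big).\tag{A.7}$$

**Proof.** Work in the original inner product. Let $H$ be the Hessian of $P\ell_\mu$ averaged over the segment from $\mu_\rho$ to $\mu_{\rho'}$. Then $M^{-1}T\preceq H\preceq MT$, and the first order conditions give $(H+\rho)\mu_\rho=(H+\rho')\mu_{\rho'}$. Let $\sigma$ be the spectral measure of this vector under $H$. For $u\in\{\rho,\rho'\}$,
$$g(u)=\int(t+u)^{-2}d\sigma(t),\qquad a(u)\asymp\int(t+u)^{-3}d\sigma(t).$$
The first two displays of the lemma follow by comparing integrands.

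The left inequality in (A.7) follows from strong convexity of $F_\rho$ and $F_\rho(\mu_0)\le V+\rho B^2/2$. For the right one, combine
$$V\le P\ell_{\mu_{\rho_*}}=G(\rho_*)+\tfrac12\rho_*(B^2-g(\rho_*))$$
with $F_{\rho_*}(\mu_{\rho_*})\le F_{\rho_*}(\mu_\rho)$. ∎

The function $g+\pi$ is continuous and strictly decreasing. Convexity gives $\rho|\mu_\rho|_{\mathcal H}\le|\mathbb E\,\partial L(Z,0)\Phi(X)|_{\mathcal H}\le M$. Hence $g+\pi=B^2$ has a unique solution $\rho_*$, and $\rho_n\le\rho_*\le\bar\rho/2$. By Lemma 3, every $\rho\in[\rho_*/4,\bar\rho]$ is admissible. Put $\epsilon_*=\epsilon(\rho_*)$ and
$$\tau:=\rho_*\pi(\rho_*)=B^2\kappa_n^{1+1/(4\eta)}\epsilon_*\le B^2\rho_n.\tag{A.8}$$

**Lemma 4.** *We have $\hat\rho/\rho_*\to1$ in probability, and $0\le V-G(\hat\rho)\le(\tfrac12+o_p(1))\tau$.*

**Proof.** Define
$$\Gamma(\rho)=(\rho-\rho_*)(B^2-g(\rho)-\pi(\rho)),\qquad A(\rho)=a(\rho)+\tau/\rho^2.$$
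We have $|\pi(\rho)-\pi(\rho_*)|\ge\tau|\rho-\rho_*|/(\rho\rho_*)$, and the two sides are comparable on $[\rho_*/2,2\rho_*]$. With Lemma 3, this gives
$$\begin{aligned}\Gamma(\rho)&\gtrsim(\rho-\rho_*)^2A(\rho)&&\text{on }[\rho_*/4,\bar\rho],\\ \Gamma(\rho)&\asymp(\rho-\rho_*)^2A(\rho_*)&&\text{on }[\rho_*/2,2\rho_*].\end{aligned}\tag{A.9}$$

Let $\mathcal E'$ be the event that $\mathcal E$ holds for folds 4 and 5. On $\mathcal E'$,
$$\langle\hat\mu_\rho^{(4)},\hat\mu_\rho^{(5)}\rangle_{\mathcal H}-g(\rho)=\langle\mu_\rho,e_4+e_5\rangle_{\mathcal H}+\langle e_4,e_5\rangle_{\mathcal H}.$$
Relative to $\|\cdot\|$, the linear form has squared norm $a(\rho)$, and the bilinear form has norm at most $1/\rho$. By (A.6), the right side has second moment $O(\epsilon_*A(\rho))$ on $[\rho_*/4,\bar\rho]$. Call the decision at $\rho$ *wrong* if it points away from $\rho_*$. On that interval, Chebyshev's inequality and (A.9) give
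$$\Pr(\mathcal E',\text{ wrong at }\rho)\lesssim\epsilon_*/\Gamma(\rho).\tag{A.10}$$

Fix $t\ge1$ and let $s=t\sqrt{\epsilon_*/A(\rho_*)}$. By (A.8), $s=o(\rho_*)$. Choose $h=\bar\rho2^{-k}\in(s/4,s/2]$, and a multiple $c$ of $h$ in $[\rho_*+s/2,\rho_*+s]$.

Suppose the bisection converges to a point above $\rho_*+s$. Consider the first step at which its lower endpoint becomes at least $c$. Before this step the interval is $[l,l+2w]$, where $l<c\le l+w$ and $l$ is a multiple of $2w$. We must have $w\ge h$, since otherwise $c$ would be a multiple of $2w$ strictly inside the interval. Hence a wrong decision was made at one of the nonrandom points
$$c_j=2^jh\lceil c/(2^jh)\rceil<\bar\rho,\qquad j\ge0.$$

Since $c_{j+1}-c_j\in\{0,2^jh\}$, the $i$th distinct point, $i\ge0$, is at distance at least $2^is/4$ from $\rho_*$. Also, $|B^2-g-\pi|$ increases away from $\rho_*$. By (A.9), $\Gamma\gtrsim2^is^2A(\rho_*)=2^it^2\epsilon_*$ at that point. The bounds (A.10) therefore sum to $O(t^{-2})$.

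For a limit below $\rho_*-s$, take $c\in[\rho_*-s,\rho_*-s/2]$ and use floors in place of ceilings. Only positive $c_j$ can be midpoints. These satisfy $c_j\ge c/2\ge\rho_*/4$, so (A.10) applies again. Taking the maximum with $\rho_n\le\rho_*$ cannot increase the distance to $\rho_*$.

We have shown that $(\hat\rho-\rho_*)^2A(\rho_*)=O_p(\epsilon_*)$. Hence $\hat\rho/\rho_*\to1$ in probability and $\Gamma(\hat\rho)=o_p(\tau)$. By (A.7),
$$2(V-G(\hat\rho))\le\tau+\Gamma(\hat\rho)+(\hat\rho-\rho_*)\pi(\hat\rho)=\tau+o_p(\tau).\qquad∎$$

### A.4 Proof of Theorems 1 and 2

Consider one round, and condition on $\hat\rho=\rho\in[\rho_*/2,2\rho_*]$. This does not change the law of the other four folds. The bounds below are uniform in $\rho$. With probability tending to one, $\nu_i=\mu_\rho+e_i$ for $i=1,2,3$.

The weights in (2) sum to one. Expanding the averages shows that, for a symmetric bilinear or trilinear form $\Xi$ evaluated on the diagonal at $\mu-\mu_\rho$, the operator $\mathcal A$ returns
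$$\tfrac13\sum_{i<j}\Xi(e_i,e_j)\qquad\text{or}\qquad\Xi(e_1,e_2,e_3),$$
respectively. The gradient of $F_\rho$ vanishes at $\mu_\rho$, so Taylor's theorem gives
$$\mathcal AF_\rho-F_\rho(\mu_\rho)=\tfrac16\sum_{i<j}\langle e_i,Je_j\rangle+\tfrac16P\partial^3\ell_{\mu_\rho}e_1e_2e_3+O\Big(\sum_iPe_i^4\Big).$$
The first and last terms are $O_p(\epsilon)$ by (A.6) and Lemma 2. Given $e_2,e_3$, the middle term is a linear form in $e_1$ of norm $O(|e_2|_4|e_3|_4)=O_p(\sqrt\epsilon)$. By (A.6), it is also $O_p(\epsilon)$.

Let $\bar e$ be any of the seven averages of errors arising in (2). Write $\ell_{\mu_\rho+\bar e}-\ell_{\mu_\rho}=\ell'\bar e+f$, where $|f|\le M\bar e^2$. The evaluation fold is independent of $\bar e$. By Lemmas 1 and 2,
$$\mathbb E[(P_m-P)\ell'\bar e]^2\le\frac N{m^2}\|\Sigma\|_{HS}\|\mathbb E\bar e\otimes\bar e\|_{HS}\lesssim\epsilon^2.$$
By (A.1) and Lemma 2, $(P_m-P)f=o_p(\sqrt{r_n\epsilon})$.

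Lemma 4 and (A.7) give $|\mu_{\hat\rho}-\mu_0|_2^2=O_p(\rho_n)$. Hence $(P_m-P)(\ell_{\mu_{\hat\rho}}-\ell_{\mu_0})=o_p(\rho_n)$ by (A.1). Since $\epsilon\le r_n=o(\rho_n)$, the result of the round equals
$$P_m\ell_{\mu_0}-(V-G(\hat\rho))+o_p(\rho_n).$$
Lemma 4, (A.8) and averaging over the rounds prove Theorem 1.

Apply Theorem 1 to both kernels. It gives
$$|\hat\Delta-P_n(\ell_{\mu_{00}}-\ell_{\mu_0})|\le\tfrac12B^2\rho_n+o_p(\rho_n).$$
Strong convexity and optimality of $\mu_0$ imply $|\mu_{00}-\mu_0|_2^2\le2M\Delta$. Applying (A.1) to each fold yields $(P_n-P)(\ell_{\mu_{00}}-\ell_{\mu_0})=o_p(r_n+\Delta)$. Theorem 2 follows. ∎

### A.5 Proof of Theorem 3 and Corollary 1

We work on the event $\hat\rho\in[\rho_*/2,2\rho_*]$. By (A.6), $Ph(\hat\mu-\mu_{\hat\rho})=O_p(\sqrt{r_n})$. By (A.7) and Lemma 4, $|\mu_{\hat\rho}-\mu_0|_2=O_p(\sqrt\tau)$. Point 1 follows from (A.8).

For Point 2, the value $\rho=\max\{\hat\rho,s_n\}$ is admissible, and $\epsilon(\rho)\le\epsilon(s_n)=s_n^2$. Let $(h_v)$ be an orthonormal basis of $\mathcal H$ in its original inner product. Conditionally on $\rho$, (A.6) gives
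$$\mathbb E\sup_{h\in\mathcal H(1)}(P\partial^2\ell_{\mu_0}eh)^2=\sum_v\mathbb E(P\partial^2\ell_{\mu_0}eh_v)^2\lesssim s_n^2\sum_v|h_v|_2^2\le Ms_n^2.$$
It remains to bound the contribution of $\mu_\rho-\mu_0$.

If $\hat\rho\ge s_n$, then $\rho_*\ge s_n/2$, and (A.8) gives $\tau\lesssim\kappa_n^{3/2}s_n^2$. Hence $|\mu_\rho-\mu_0|_2=o_p(\kappa_ns_n)$.

If $\hat\rho<s_n$, then $\rho=s_n\ge\rho_*/2$, so $|\mu_\rho|_{\mathcal H}\le2B$. The multiplier in (1) satisfies $\rho_0\le\rho_*\le2s_n$, because $\rho_0>0$ implies $g(\rho_0)=B^2>g(\rho_*)$. The first order conditions now give
$$\sup_{h\in\mathcal H(1)}|P(\partial\ell_{\mu_\rho}-\partial\ell_{\mu_0})h|\lesssim s_n.$$
Taking $h=(\mu_\rho-\mu_0)/(3B)$ shows that $|\mu_\rho-\mu_0|_2^2\lesssim s_n$. The third derivative of the loss is bounded. We may therefore replace $\partial\ell_{\mu_\rho}-\partial\ell_{\mu_0}$ in the display by $\partial^2\ell_{\mu_0}(\mu_\rho-\mu_0)$, with error $O(s_n)$. This proves Point 2.

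Under (4), $|\theta(\mu)|\le M|\mu|_2$. Hence $\theta(\mu)=Ph\mu$ for some $h$ with $|h|_2\le M$, and Point 1 applies. If the projection is smooth, put $h=x^{(1)}-\Pi_0x^{(1)}$. Then
$$\theta(\mu)=\frac{P\partial^2\ell_{\mu_0}\mu h}{P\partial^2\ell_{\mu_0}h^2},$$
where $|h|_{\mathcal H}\le1+M$ and the denominator is at least $M^{-3}$. Point 2 applies. ∎

### A.6 Proof of Theorem 4

Constants may now depend on the bounds for $\lambda_v$ and $\varphi_v$. Give $X^{(2)}$ the law under which the $\varphi_v$ are orthonormal. Fix integers $j\le k\le n$. Let $X^{(1)}\in\{-1,1\}$ have conditional mean $\gamma\varphi_j(X^{(2)})$, where $\gamma=1/(2\sup_{v,x}|\varphi_v(x)|)\le1/2$.

The function $x^{(1)}-\gamma\varphi_j$ is orthogonal to all functions of $x^{(2)}$ and has variance $\sigma^2=1-\gamma^2\ge3/4$. Thus (4) holds, and $\Pi_0x^{(1)}=\gamma\varphi_j$.

Let $0<u\le u_0$, for a small constant $u_0$, be such that $\rho:=u\lambda_j^2\lesssim\lambda_k^2$. Define $c$, $\theta$ and $t>0$ by
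$$c=B\lambda_j\sqrt{1-4u},\qquad \theta=-\frac{\gamma cu}{\sigma^2},\qquad t^2\sum_{v=k+1}^{2k}\frac{\lambda_v^2}{(\lambda_v^2+\rho)^2}=4uB^2.$$
Then $|\theta|\asymp u\lambda_j$ and $t^2\asymp u\lambda_k^2/k$. For signs $\xi=(\xi_{k+1},\dots,\xi_{2k})$, put
$$f_0=\theta(x^{(1)}-\gamma\varphi_j)+c(1+u)\varphi_j,\qquad f_\xi=f_0+t\sum_{v=k+1}^{2k}\xi_v\varphi_v.$$
Let $Y$ be one of these functions plus independent standard normal noise. Their RKHS norms are bounded uniformly, so Conditions 1–3 hold.

*Each $f_\xi$ gives a null law.* The function
$$\nu_\xi=c\varphi_j+t\sum_{v=k+1}^{2k}\xi_v\frac{\lambda_v^2}{\lambda_v^2+\rho}\varphi_v$$
lies in $\mathcal R_0$ and has norm $B$. It satisfies $P(f_\xi-\nu_\xi)h=\rho\langle\nu_\xi,h\rangle_{\mathcal H}$ for all $h\in\mathcal H$. For $h=\varphi_v$ this is immediate, and for $h=x^{(1)}$ it reads $\theta\sigma^2+\gamma cu=0$. These are the optimality conditions (1), so $\mu_0=\nu_\xi$.

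*The function $f_0$ gives an interior alternative.* For small $u_0$,
$$|f_0|_{\mathcal H}^2=\theta^2+B^2(1-4u)(1+u/\sigma^2)^2\le B^2\big(1-\tfrac43u+O(u^2)\big)<B^2.$$
Hence $\mu_0=f_0$, its coefficient is $\theta$, and $\Delta\ge\sigma^2\theta^2/2\ge\theta^2/4$.

*The two cannot be distinguished.* Let $\mathbf G$ have entries $\sum_{i\le n}\varphi_v(X_i^{(2)})\varphi_{v'}(X_i^{(2)})$, for $k<v,v'\le2k$. Condition on the covariates and draw $\xi$ uniformly. The likelihood ratio of the mixture against $f_0$ has second moment $\mathbb E_{\xi,\xi'}\exp(t^2\xi^T\mathbf G\xi')$, where $\xi'$ is an independent copy of $\xi$.

Since $\cosh x\le e^{x^2/2}$, replacing the signs by standard normals can only increase this moment. It is therefore at most $\det(I-t^4\mathbf G^2)^{-1/2}$ when $t^2\|\mathbf G\|<1$. Also, $\mathbb E\operatorname{tr}\mathbf G^2\lesssim n^2k+nk^2\lesssim n^2k$. The total variation distance thus tends to zero if
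$$n^2kt^4\asymp n^2u^2k^{-4\eta-1}\to0.\tag{A.11}$$

For Point 1, take $j=k$ and $u=u_0$. Then $|\theta|\asymp k^{-\eta}$, and (A.11) holds when $k/n^{2/(4\eta+1)}\to\infty$.

For Point 2, take $j=1$ and $u=k^{-2\eta}$. Then $|\theta|\asymp k^{-2\eta}$, and (A.11) holds when $k/n^{2/(8\eta+1)}\to\infty$.

In both cases, letting the ratio diverge slowly enough ensures that $k\le n$ and $|\theta|\ge\delta_n$. For $\eta=1/2$, use the same construction with $\lambda_1=1$, $\lambda_v^2=1/k$ for $2\le v\le2k$, and no further terms. ∎

### A.7 Proof of Theorem 5

Take $C(s,t)=st$ on $\{0,1\}$ and $\mathcal R_0=\{0\}$. Let $l=\lceil n^{1/(\beta+1)}\rceil$, and let $(\xi_i)$ be i.i.d. Bernoulli with mean $u_n/n$, where $u_n\to0$. Put $X_i=\max\{\xi_{i-l+1},\dots,\xi_i\}$. Under the null $Y_i=0$, and under the alternative $Y_i=BX_i$.

We have $\beta(j)=0$ for $j\ge l$. For $1\le j<l$, resampling the variables $\xi_i$ shared by past and future shows that $\beta(j)\le2l/n\lesssim l^{-\beta}$. Under the alternative,
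$$\Delta=\tfrac12B^2\Pr(X_1=1)\asymp u_nn^{-\beta/(\beta+1)},$$
which exceeds $\delta_n$ if $u_n\to0$ slowly enough. With probability at least $1-2u_n$, all of $X_1,\dots,X_n$ vanish and the two samples coincide. ∎

### A.8 Proof of Theorem 6

We use the moment matching device of Lepski et al. (1999), in the form of Cai and Low (2011, Lemma 1). For even $l$, there are laws $Q_0,Q_1$ on $[-1,1]$ with the same first $l$ moments, whose mean absolute values $a_0,a_1$ satisfy $\delta:=a_1-a_0\asymp1/l$. Take $l=2\lceil\ln n\rceil$.

Let $k\in[\sqrt n,\sqrt n+2]$ be odd and $K=2k+1$. Let $X^{(1)},\dots,X^{(2k)}$ be independent uniform signs, and let $X^{(K)}=\operatorname{sign}\sum_{v\le k}X^{(v)}$. Put
$$Y=c\sum_{v\le k}X^{(v)}+\frac1{4k}\sum_{k<v\le2k}\zeta_vX^{(v)}+\varepsilon,\qquad kc=1-\frac{a_0+a_1}8,$$
where $\varepsilon$ is standard normal and the parameters $\zeta_v$ are drawn independently from $Q_0$ or from $Q_1$. The $l_1$ norm of the coefficients is $1\mp\delta/8+O_p(k^{-1/2})$, respectively. Under $Q_0$, the null therefore holds with probability tending to one.

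Under $Q_1$, with probability tending to one, $\mu_{00}$ is obtained by soft thresholding the coefficients at a level $\lambda$ with $\delta/(32k)\le\lambda\le1/(4k)\le c$. Then
$$P(y-\mu_{00})(x^{(K)}-\mu_{00})=\lambda\Big(\mathbb E\Big|\sum_{v\le k}X^{(v)}\Big|-1\Big)=:w,$$
where $\delta/\sqrt k\lesssim w\le1$. Move a fraction $w/4$ of the way from $\mu_{00}$ to $x^{(K)}$. This stays in $\mathcal L^K(1)$. Since $|x^{(K)}-\mu_{00}|\le2$, it lowers the risk by at least $w^2/8$. Hence $\Delta\gtrsim n^{-1/2}/\ln^2n$.

Let $\mathbf X$ be the $n\times k$ matrix of the covariates with indices $k+1,\dots,2k$. By Bernstein's inequality, $\|\mathbf X\|^2\le2n$ with probability tending to one. On this event, given the covariates, the responses can be generated from
$$\frac{\sqrt{2n}}{4k}\zeta+N(0,I_k).$$
To do so, multiply by $\mathbf X/\sqrt{2n}$, then add the known part of the mean and independent $N(0,I-\mathbf X\mathbf X^T/(2n))$ noise.

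Since $\sqrt{2n}/(4k)\le1$ and the first $l$ moments agree, the Hermite expansion of the Gaussian likelihood ratio bounds the total variation distance in each coordinate by $\sum_{i>l}(i!)^{-1/2}=o(1/k)$. The distance between the two mixtures therefore tends to zero. ∎
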